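# MONOTONE OPERATORS WITH FEW LARGE SINGULAR VALUES AND THE COST OF AUGMENTED LAGRANGIAN SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the $j$-th singular value of the derivative of a monotone operator is everywhere at most $L_j$, while the singular directions are free to vary. For every such sequence of bounds we determine, up to logarithmic factors, how many evaluations a deterministic method needs in an infinite-dimensional Hilbert space, starting within distance $R$ of a solution. The number is $\min_j j\max\{1,L_jR/\varepsilon\}$ for reaching residual $\varepsilon$, and $\min_j j\max\{1,(L_jR^2/\varepsilon)^{1/2}\}$ for minimizing a convex function within $\varepsilon$. Only evaluations are counted. As an application, subproblems of the proximal multiplier method with smooth explicit constraints and capped multipliers can be solved as black boxes, with the curvature of the penalty entering only through logarithms.

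## 1. INTRODUCTION

Let $H$ be a real Hilbert space, and let $f_0,\dots,f_m$ be differentiable convex functions on $H$. Multiplier methods reduce the problem

$$\text{(P)}\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le0,\ i=1,\dots,m,$$

to a sequence of unconstrained problems. In Rockafellar's proximal multiplier method [1], one moves from the current pair $(\hat x,\hat y)$ by approximately solving

$$A(x)+\sum_{i=1}^m\max\{0,\hat y_i+cf_i(x)\}\nabla f_i(x)+\frac{\mu^2}{c}(x-\hat x)=0. \tag{1}$$

Here $A=\nabla f_0$, and the coefficients in the sum become the new multipliers. With a general monotone $A$, the same scheme solves variational inequalities. The convergence rates in [1] improve as $c$ grows. But equation (1) is left to an unconstrained solver, and [1] cautions that a large $c$ brings back the difficulties of penalty methods. We ask how much ill-conditioning of this kind must cost such a solver.

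For quadratic models the answer is classical. The penalty creates at most $m$ large eigenvalues [2], and conjugate gradients dispose of each in one step [3], [4]. More generally, suppose the eigenvalues of a convex quadratic are bounded by $L_1\ge L_2\ge\cdots$, and a minimizer lies within distance $R$. Then accuracy $\varepsilon$ is reached in

$$O\Big(\min_j\big\{j+(L_jR^2/\varepsilon)^{1/2}\big\}\Big) \tag{2}$$

steps. This argument does not apply to a nonlinear problem. The directions of large curvature turn from point to point, and in (1) the derivative is not even continuous. The standard theory [5], [6] gives two estimates: $(L_1R^2/\varepsilon)^{1/2}$, and the dimension times a logarithm.

We determine the complexity for all sequences of bounds. Assume only that the bounds $L_j$ hold at each point. For deterministic methods in infinite dimensions, the number of evaluations needed is, up to logarithmic factors,

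$$M=\min_{j\ge1}\ j\max\{1,(L_jR^2/\varepsilon)^{1/2}\} \tag{3}$$

for convex minimization (Theorem 2), and

$$M'=\min_{j\ge1}\ j\max\{1,L_jR/\varepsilon\} \tag{4}$$

for monotone equations (Theorem 3).

Thus the size of $m$ large eigenvalues matters at most logarithmically, however their directions move. But the price of removing them is a factor $m+1$: the sum in (2) becomes a product. In particular, eigenvalue decay no faster than $j^{-2}$ gives essentially no improvement over Nesterov's method. For monotone equations the critical decay is $j^{-1}$.

Earlier results that exploit the spectrum of a nonquadratic problem require more structure. Liu, Zhao, Xu, Yue and Fang [7] and Doikov, Stich and Jaggi [8] assume a Lipschitz Hessian, and their bounds depend polynomially on its Lipschitz constant. Kelner et al. [9] assume a fixed orthogonal decomposition. Karmarkar, O'Carroll and Sidford [10] learn a low-rank model of the fixed matrix of a game.

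For (P) itself the closest result is that of Xu [11]. In the strongly convex case he obtains, up to logarithms, $m$ times the unconstrained complexity by cutting planes in the space of multipliers. Zhang and Lan [12] attain the unconstrained complexity when each evaluation supplies all constraint gradients. Both use access to the individual constraints. Theorem 4 below gives a bound of Xu's order for a solver that sees only the operator in (1), with capped multipliers. It also covers variational inequalities.

Our algorithm is a Gaussian form of the center-of-gravity method of Levin [13] and Newman [14]. Barycenters of log-concave measures have been used similarly in learning theory [15]. The new ingredient is an estimate, obtained from the resolvent, of the Gaussian measure that survives the cuts. The lower bounds use the resisting oracle of [5] with two new families of examples.

We count evaluations only. Barycenters of explicitly known finite-dimensional sets are taken to be exact, the bounds $R$ and $L_j$ are supplied to the method, and the numerical constants are large. The additional constraint $x\in X$ allowed in [1] is not treated. Constants implied by $O(\cdot)$ are absolute.

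## 2. MONOTONE OPERATORS AND SINGULAR VALUE PROFILES

All operators $T:H\to H$ below are single-valued, Lipschitz on bounded sets, and monotone:

$$(T(x)-T(x'))\cdot(x-x')\ge0 .$$

By Minty's theorem [16], the resolvent $P=(I+\lambda T)^{-1}$ is everywhere defined for $\lambda>0$, and both $P$ and $I-P$ are nonexpansive. If $T(x^\circ)=0$, it follows that

$$|Pa-x^\circ|\le|a-x^\circ|,\qquad |a-Pa|\le|a-x^\circ|. \tag{5}$$

Let $W$ be a finite-dimensional subspace, with orthogonal projection $\Pi_W$. The *compression* of $T$ to $x+W$ is the map $h\mapsto\Pi_WT(x+h)$ on $W$. It is monotone and almost everywhere differentiable.

Let $L_1\ge L_2\ge\dots\ge0$. We say that $T$ has *profile* $(L_j)$ on an open convex set $U$ if the following holds for every compression: at almost every $h$ with $x+h\in U$, the $j$-th largest singular value of the derivative is at most $L_j$ for all $j$. Then $T$ is $L_1$-Lipschitz on $U$. For a continuously differentiable operator on $\mathbb R^n$, the condition simply bounds the singular values of $DT(x)$, since compression does not increase them.

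A square matrix $D$ of order $n$ with singular values bounded by $L_1,\dots,L_n$ satisfies the standard inequality

$$|\det(I+\lambda D)|\le\prod_{i=1}^n(1+\lambda L_i). \tag{6}$$

A profile therefore limits how much the resolvent can shrink volumes. The next proposition expresses this in Gaussian terms.

Fix an integer $k\ge10^5$ and a number $r>0$. Let $\nu_W$ be the centered Gaussian measure on $W$ with covariance $s^2I$, where

$$s^2=16r^2/k .$$

**Proposition 1.** *Let $n=\dim W\le k+2$. Let $b:W\to W$ be monotone and locally Lipschitz, with $b(0)=0$, and suppose*

$$\log\det(I+Db(h))\le10^{-5}k\quad\text{for almost all } h \text{ with } |h|\le8r. \tag{7}$$

*Let $w$ have law $\nu_W$, and put $h=(I+b)^{-1}(w)$.*

*(a) With probability at least $3/4$, one has $|b(h)|^2+b(h)\cdot h\le r^2/500$.*

*(b) Let $z\in W$ with $|z|\le1.1r$. If a closed set $S\subset W$ contains $z+\frac45h$ with probability at least $5/8$, then $\nu_W(S)>(1-1/e)^k$.*

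*Proof.* The map $J=(I+b)^{-1}$ is injective and nonexpansive, and $|h|\le|w|$. Since $I+b$ is locally Lipschitz, it carries null sets to null sets. Hence for almost every $w$ we have $DJ(w)=(I+Db(h))^{-1}$, and (7) applies at $h$ if $|w|\le8r$.

From $\mathbb E\exp(|w|^2/4s^2)=2^{n/2}$ we obtain

$$\Pr(|w|>8r)\le2^{n/2}e^{-k}\le1/(k+2). \tag{8}$$

The eigenvalues of $Db(h)$ have nonnegative real parts. Each eigenvalue $\zeta$ of $DJ(w)$ therefore satisfies $|\zeta|^2\le\operatorname{Re}\zeta$, so that

$$1-\operatorname{Re}\zeta\le1-|\zeta|^2\le-2\log|\zeta|.$$

Summation gives $\operatorname{tr}(I-DJ(w))\le2\log\det(I+Db(h))$. This trace is also at most $n$, because $I-J$ is nonexpansive.

Now $b(h)=w-J(w)$. Gaussian integration by parts, together with (7) and (8), yields

$$\mathbb E[b(h)\cdot w]=s^2\,\mathbb E\operatorname{tr}(I-DJ(w))\le s^2(2\cdot10^{-5}k+1)\le r^2/2000 .$$

Since $b(h)\cdot w=|b(h)|^2+b(h)\cdot h\ge0$, Markov's inequality proves (a).

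For (b), let $E$ be the set of $w$ with $|w|\le8r$ and $z+\frac45J(w)\in S$. By (8), $\nu_W(E)\ge1/2$. Convexity of the squared norm gives

$$|z+\tfrac45h|^2\le5|z|^2+\tfrac45|h|^2\le6.05r^2+|w|^2 .$$

So the Gaussian density at $z+\frac45h$ is at least $e^{-6.05k/32}$ times the density at $w$. The injective Lipschitz map $w\mapsto z+\frac45J(w)$ has Jacobian at least $(4/5)^{k+2}e^{-10^{-5}k}$ almost everywhere on $E$. By change of variables,

$$\nu_W(S)\ge\tfrac12(4/5)^{k+2}e^{-0.19k}>e^{-0.42k}>(1-1/e)^k. \qquad\blacksquare$$

## 3. BARYCENTER ALGORITHM FOR PROXIMAL STEPS

Given $a\in H$ and $\lambda>0$, we wish to compute $x^*=(I+\lambda T)^{-1}a$. Suppose we know a point $u$ with $|u-x^*|\le r$.

Let $C$ be an intersection of finitely many half-spaces with nonempty interior. Choose a finite-dimensional subspace $W$ containing their normals, and let $w$ have law $\nu_W$. The *mass* of $C$ is $\Pr(u+w\in C)$. Its *barycenter* is $\mathbb E[u+w\mid u+w\in C]$. Neither depends on the choice of $W$.

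One *stage* of the algorithm is as follows.

> Start with $C_0=H$. For $i=1,\dots,k$, put
>
> $\qquad x_i=$ barycenter of $C_{i-1}$,
>
> $\qquad t_i=x_i-a+\lambda T(x_i)$,
>
> $\qquad C_i=\{x\in C_{i-1}: t_i\cdot(x-x_i)\le0\}$.
>
> Return the point nearest to $u$ in
>
> $\qquad Q=\{x: t_i\cdot(x-x_i)+|x-x_i|^2\le0\text{ for } i=1,\dots,k\}$.

If some $t_i$ vanishes, then $x_i=x^*$ and we stop. The set $Q$ is an intersection of balls. It contains $x^*$, because $I+\lambda T$ is strongly monotone with modulus 1.

We use Grünbaum's inequality in the following form [17]: under a log-concave probability density, every half-space containing the mean has probability at least $1/e$. Applied to both sides of each cut, it shows that

$$0<\text{mass of }C_i\le(1-1/e)^i. \tag{9}$$

**Theorem 1.** *Let $k\ge10^5$ and $|u-x^*|\le r$. Suppose that for every subspace $W$ of dimension at most $k+2$, the map*

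$$b(h)=\lambda\Pi_W\big(T(x^*+h)-T(x^*)\big)$$

*satisfies (7). Then every point of $Q$ is within $r/2$ of $x^*$.*

*Proof.* Otherwise, by convexity, $Q$ contains a point $\tilde x$ with $|\tilde x-x^*|=r/2$. Let $W$ be spanned by $t_1,\dots,t_k$, $x^*-u$ and $\tilde x-u$. The vectors $d_i=x^*-x_i$ lie in $W$, and

$$t_i=\lambda(T(x_i)-T(x^*))-d_i .$$

Take $w$ and $h$ as in Proposition 1, and write $b$ for $b(h)=w-h$. The probability that $-d_i\cdot w>r|d_i|/10$ for some $i$ is at most $ke^{-k/3200}\le1/8$. So with probability at least $5/8$,

$$|b|^2+b\cdot h\le r^2/500\quad\text{and}\quad -d_i\cdot w\le r|d_i|/10\ \text{ for all } i. \tag{10}$$

Assume (10). Apply monotonicity at $x_i$ and $x^*+h$, whose difference lies in $W$. This gives

$$\begin{aligned}
t_i\cdot(x^*+h-x_i)&\le(b-d_i)\cdot(h+d_i)\\
&=b\cdot h+2b\cdot d_i-d_i\cdot w-|d_i|^2\\
&\le b\cdot h+4|b|^2+\frac{r^2}{100}-\frac12|d_i|^2\\
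&\le\frac{r^2}{50}-\frac12|d_i|^2 .
\end{aligned}$$

Put $x=\frac45(x^*+h)+\frac15\tilde x$. Since $\tilde x\in Q$ and $|d_i|+|\tilde x-x_i|\ge r/2$,

$$t_i\cdot(x-x_i)\le\frac{r^2}{50}-\frac25|d_i|^2-\frac15|\tilde x-x_i|^2\le\frac{r^2}{50}-\frac{r^2}{30}<0 .$$

Thus $x\in C_k$ with probability at least $5/8$. But $x=u+z+\frac45h$, where $z=x^*-u+\frac15(\tilde x-x^*)$ has norm at most $1.1r$. By Proposition 1(b), the mass of $C_k$ exceeds $(1-1/e)^k$. This contradicts (9). $\blacksquare$

**Corollary 1.** *Let $|a-x^*|\le r$, and let $T$ have profile $(L_i)$ on the open ball of radius $8r$ about $x^*$. If $\lambda L_j\le10^{-6}$ and $0<\rho\le r$, a point within $\rho$ of $x^*$ can be found with*

$$O\big(j\log(2+\lambda L_1)\log(2r/\rho)\big)$$

*evaluations of $T$.*

*Proof.* Take $k=\lceil2\cdot10^5(1+(j-1)\log(1+\lambda L_1))\rceil$. By (6), the left side of (7) is at most

$$(j-1)\log(1+\lambda L_1)+10^{-6}(k+2)\le10^{-5}k .$$

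Start from $u=a$ and perform $\lceil\log_2(r/\rho)\rceil$ stages. After each stage, replace $u$ by the output and halve $r$. $\blacksquare$

## 4. APPLICATION TO CONVEX PROGRAMMING

A *deterministic method* is given a starting point $x^0$ and the numbers $R$, $\varepsilon$, $L_j$. It chooses each evaluation point, and finally its output, as an arbitrary function of the previous answers.

**Theorem 2.** *Let $M$ be given by (3).*

*(a) Let $f$ be convex and differentiable, with gradient Lipschitz on bounded sets and with a minimizer $x^\circ$ satisfying $|x^0-x^\circ|\le R$. Suppose $\nabla f$ has profile $(L_j)$ on the open ball of radius $30R$ about $x^\circ$. A deterministic method finds $x$ with $f(x)-\min f\le\varepsilon$ using*

$$O\big(M\log^2(2+L_1R^2/\varepsilon)\big)$$

*gradient evaluations and no function values.*

*(b) Let $H$ be infinite-dimensional. Suppose a deterministic method attains accuracy $\varepsilon$ in $N$ evaluations for every $C^\infty$ convex function that has a minimizer within $R$ of $x^0$ and whose gradient has profile $(L_j)$ on $H$. Then*

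$$N+1\ge\frac{M}{17\,(3+\log2M)^{1/2}} .$$

*This holds even if each evaluation returns the value and the derivatives of all orders.*

*Proof of (a).* We may assume $\kappa=L_1R^2/\varepsilon>1$, since otherwise $x^0$ suffices. Let $j$ attain the minimum in (3), and put

$$\lambda=\frac{10^{-6}}{\max\{L_j,\varepsilon/R^2\}},\qquad K=\Big\lceil\frac{2R}{\sqrt{\lambda\varepsilon}}\Big\rceil,\qquad\rho=\frac{R}{K^{3/2}(1+\lambda L_1)} .$$

We run the accelerated proximal point algorithm of Güler [18], in the form used by Monteiro and Svaiter [19]. Let $P=(I+\lambda\nabla f)^{-1}$, $\omega_t=t/2$, $\Omega_t=t(t+1)/4$ and $x_0=z_0=x^0$. For $t=1,\dots,K$, compute

$$a_t=\frac{\Omega_{t-1}x_{t-1}+\omega_tz_{t-1}}{\Omega_t},\qquad|x_t-Pa_t|\le\rho,\qquad z_t=z_{t-1}-\omega_tg_t,$$

where $g_t=\lambda\nabla f(x_t)$. Define

$$e_t=x_t+g_t-a_t,\qquad\Phi_t=\lambda\Omega_t(f(x_t)-\min f)+\tfrac12|z_t-x^\circ|^2 .$$

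Use the gradient inequality at $x_t$ against $x_{t-1}$ and $x^\circ$. Since $\Omega_t=\Omega_{t-1}+\omega_t$ and $\omega_t^2\le\Omega_t$,

$$\Phi_t-\Phi_{t-1}\le\Omega_t\,g_t\cdot(x_t-a_t)+\tfrac12\omega_t^2|g_t|^2\le\Omega_t\big(g_t\cdot e_t-\tfrac12|g_t|^2\big)\le\tfrac12\Omega_t|e_t|^2. \tag{11}$$

We claim by induction that $\Phi_t\le R^2$ and $|x_t-x^\circ|\le2R+t\rho$. Suppose this holds before step $t$. Then $|z_{t-1}-x^\circ|\le2R$, so

$$|a_t-x^\circ|\le2R+(t-1)\rho\le3R .$$

The bound on $x_t$ follows from (5). Both $x_t$ and $Pa_t$ lie in the ball where the profile holds, so $|e_t|\le(1+\lambda L_1)\rho=RK^{-3/2}$. Summing (11), with $\Omega_t\le K^2/2$, gives $\Phi_t\le\frac34R^2$. This proves the claim, and hence

$$f(x_K)-\min f\le4R^2/(\lambda K^2)\le\varepsilon .$$

By (5), Corollary 1 applies at each step with $r=3R$, and the ball it uses lies within $27R$ of $x^\circ$. We have $\lambda L_1\le\kappa$ and $K=O(\sqrt\kappa)$. So each step costs $O(j\log^2(2+\kappa))$ evaluations. Finally, $jK=O(M)$. $\blacksquare$

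Lower bounds are commonly obtained by smoothing a maximum of hidden linear functions; see [20], [21]. We nest two-term smooth maxima, and make each one asymmetric so that a term of small weight contributes very little curvature.

**Proposition 2.** *Let $H$ be infinite-dimensional, $p>1$, $\Lambda>0$, $n=N+1$, and*

$$\Delta=3+\int_{1/n}^2t^{1-p}\,dt .$$

*For every deterministic method making $N$ evaluations, of any order, there is a $C^\infty$ convex function $f$ with the following properties. It has a minimizer within $R$ of $x^0$. Its Hessian everywhere has rank at most $n$ and $j$-th eigenvalue at most $\Lambda j^{-p}$. The output $x$ of the method satisfies*

$$f(x)-\min f\ge\frac{\Lambda R^2}{8(2p+2)^p\,n^2\Delta}. \tag{12}$$

*Proof.* We first construct a $C^\infty$ function $\varphi$ on $\mathbb R$ with

$$\varphi(t)=t\ \text{ for } t\ge-1,\qquad\varphi\ge-\Delta,\qquad0\le\varphi'\le1,\qquad0\le\varphi''\le(\varphi'+1/n)^p. \tag{13}$$

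Solve $\psi'=(\psi+1/n)^p$ backward from $\psi(-2)=1$ until the time $t_0$ at which $\psi=0$. Let $\chi_0$ be the projection of $\mathbb R$ onto $[t_0,-2]$. Let $\chi$ be its convolution with a smooth probability density supported in $[-1,1]$. Set $\varphi'=\psi\circ\chi$ and $\varphi(0)=0$.

We have $0\le\chi'\le1$, and $\chi=-2$ on $[-1,\infty)$. Also $\chi(t)\le\chi_0(t+1)$, so

$$\int_{-\infty}^0\varphi'\le3+\int_{t_0}^{-2}\psi=3+\int_0^1\frac{q\,dq}{(q+1/n)^p}\le\Delta .$$

These facts give (13).

Next, for $\xi\in\mathbb R^n$ and the constant $\xi_0=-2n\Delta$, define

$$V_n=\xi_n,\qquad V_i=V_{i+1}+\varphi(\xi_i-V_{i+1})\quad(i=n-1,\dots,0).$$

Since $\varphi(t)\ge t$, we have $V_0\ge\xi_0$, with equality when $\xi_1=\dots=\xi_n=\xi_0$. Since $\varphi\ge-\Delta$,

$$V_0-\min V_0\ge n\Delta\quad\text{whenever }\xi_n=0. \tag{14}$$

To estimate the Hessian, put

$$q_i=\varphi'(\xi_i-V_{i+1}),\qquad\tau_i=\prod_{0\le l<i}(1-q_l),\qquad g_i=\nabla\xi_i-\nabla V_{i+1}.$$

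Then $\nabla V_i=q_i\nabla\xi_i+(1-q_i)\nabla V_{i+1}$, so $|\nabla V_i|\le1$. As $V_{i+1}$ does not depend on $\xi_i$, we have $|g_i|^2\le2$. A second differentiation gives

$$\nabla^2V_0=\sum_{i=0}^{n-1}\tau_i\,\varphi''(\xi_i-V_{i+1})\,g_ig_i^{\mathsf T}. \tag{15}$$

In particular $V_0$ is convex. By (13), the $i$-th coefficient in (15) is at most $z_i^p$, where $z_i=(q_i+1/n)\tau_i^{1/p}$. The inequality $(1-q)^{1/p}\le1-q/p$ gives

$$q_i\tau_i^{1/p}\le p\,(\tau_i^{1/p}-\tau_{i+1}^{1/p}).$$

Hence $\sum z_i\le p+1$.

For $j\le n$, let $l=\lceil j/2\rceil$, and remove from (15) the $l-1$ terms with largest $z_i$. The remaining terms have $z_i\le(p+1)/l$, so their sum has trace at most $2(p+1)^pl^{1-p}$. Its $l$-th eigenvalue is thus at most $2(p+1)^pl^{-p}$. The removed part has rank at most $l-1$, and $2l-1\le j$. Therefore the $j$-th eigenvalue of $\nabla^2V_0$ is at most $2(2p+2)^pj^{-p}$.

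Translate so that $x^0=0$. For orthonormal $v_1,\dots,v_n$, set

$$f(x)=\gamma V_0(\xi),\qquad\xi_i=\frac{v_i\cdot x}{\delta},\qquad\delta=\frac{R}{2n^{3/2}\Delta},\qquad\gamma=\frac{\Lambda\delta^2}{2(2p+2)^p}.$$

This function has the stated Hessian bounds and a minimizer of norm $R$.

It remains to choose the $v_i$. Let $x_1,\dots,x_N$ be the evaluation points and $x_n$ the output. When $x_t$ is announced, choose $v_t$ orthogonal to $x_1,\dots,x_t$ and to $v_1,\dots,v_{t-1}$. Whatever the later choices, $\xi_t=\dots=\xi_n=0$ at $x_t$. By (13), $V_i=\xi_i$ near $x_t$ for all $i\ge t$.

So $f$ near $x_t$ depends only on $v_1,\dots,v_t$, and the evaluation can be answered consistently with the final function. At the output $\xi_n=0$. By (14) the error is at least $\gamma n\Delta$, which is (12). $\blacksquare$

*Proof of Theorem 2(b).* We may assume $n=N+1<M$. For $j\le n$, (3) then forces $j(L_jR^2/\varepsilon)^{1/2}\ge M$. So the function in Proposition 2 with $p=2$ and $\Lambda=\varepsilon M^2/R^2$ is admissible. By (12),

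$$\varepsilon\ge\frac{\varepsilon M^2}{288\,n^2(3+\log2n)},$$

and the assertion follows. $\blacksquare$

For power decay the logarithms can be removed, except at the critical exponent.

**Corollary 2.** *Let $H$ be infinite-dimensional and $L_j=j^{-\beta}$, with $\beta\ge0$. Consider convex functions that have a minimizer within $R$ of $x^0$ and whose gradient has this profile on $H$. The least worst-case error of a deterministic method using $N\ge1$ evaluations of $(f,\nabla f)$ is of exact order*

$$R^2N^{-\max\{2,\beta\}}\qquad\text{if }\beta\ne2,$$

*with constants depending on $\beta$. For $\beta=2$ it lies between constant multiples of $R^2N^{-2}/\log2N$ and $R^2N^{-2}$.*

*Proof.* The lower bounds follow from Proposition 2 with $\Lambda=1$ and $p=\max\{\beta,3/2\}$. For $\beta\le2$ the upper bound is Nesterov's [6].

Let $\beta>2$. We may assume $N\ge10^5$, since $f(x^0)-\min f\le R^2/2$. We have

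$$\sum_{i\ge1}\log(1+\lambda i^{-\beta})\le\int_0^\infty\log(1+\lambda t^{-\beta})\,dt=C_\beta\lambda^{1/\beta}$$

with $C_\beta$ finite. Choose $\lambda=(10^{-5}N/C_\beta)^\beta$. Generate barycenters as in §3 with $k=N$, $u=x^0$ and $r=R$, but use $t_i=\nabla f(x_i)$. Stop if a gradient vanishes, and return the best $x_i$.

Let $W$ be spanned by the $t_i$ and $x^\circ-u$. By (6), the map $b(h)=\lambda\Pi_W\nabla f(x^\circ+h)$ satisfies (7). By convexity and Proposition 1(a), with probability at least $3/4$,

$$f(x^\circ+\tfrac45h)-\min f\le f(x^\circ+h)-\min f\le b(h)\cdot h/\lambda\le R^2/(500\lambda).$$

If every $x_i$ had a larger error, these points $x^\circ+\frac45h$ would lie in $C_N$. Proposition 1(b) would then contradict (9). So the error is at most $R^2/(500\lambda)$. $\blacksquare$

For quadratics with the same profile, (2) gives an error of order at most $R^2N^{-2-\beta}$.

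## 5. APPLICATION TO VARIATIONAL INEQUALITIES

When $A$ is not a gradient, (1) is a monotone equation with no function to minimize. The algorithm of §3 still applies.

**Theorem 3.** *Let $M'$ be given by (4).*

*(a) Let $T$ be monotone and Lipschitz on bounded sets, with a zero $x^\circ$ satisfying $|x^0-x^\circ|\le R$. Suppose $T$ has profile $(L_j)$ on the open ball of radius $30R$ about $x^\circ$. A deterministic method finds $x$ with $|T(x)|\le\varepsilon$ using*

$$O\big(M'\log^2(2+L_1R/\varepsilon)\big)$$

*evaluations of $T$.*

*(b) Let $H$ be infinite-dimensional. Suppose a deterministic method attains $|T(x)|\le\varepsilon$ in $N$ evaluations for every monotone $T$ with profile $(L_j)$ on $H$ and a zero within $R$ of $x^0$. Then*

$$N+1\ge\frac{M'}{128\log^4(3M')} .$$

*Proof of (a).* We may assume $\kappa=L_1R/\varepsilon>1$. Let $j$ attain the minimum in (4), and put

$$\lambda=\frac{10^{-6}}{\max\{L_j,\varepsilon/R\}},\qquad K=\Big\lceil\frac{4R}{\lambda\varepsilon}\Big\rceil,\qquad\rho=\frac{\varepsilon}{2KL_1}.$$

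We use Lieder's estimate for Halpern's iteration [22]. If $P$ is nonexpansive on $H$ with fixed point $x^\circ$, and

$$z_{t+1}=\frac1{t+2}z_0+\frac{t+1}{t+2}Pz_t,$$

then $|z_t-Pz_t|\le2|z_0-x^\circ|/(t+1)$. Take $P=(I+\lambda T)^{-1}$ and $z_0=x^0$. All the $z_t$ are within $R$ of $x^\circ$, and

$$|T(Pz_{K-1})|=|z_{K-1}-Pz_{K-1}|/\lambda\le\varepsilon/2 .$$

Now perform each of the $K$ applications of $P$ with error at most $\rho$. By nonexpansiveness, every computed point is within $K\rho\le R/2$ of its exact counterpart. The computed approximation $x$ to $Pz_{K-1}$ therefore satisfies

$$|T(x)|\le\varepsilon/2+L_1K\rho=\varepsilon .$$

By (5), Corollary 1 applies each time with $r=2R$, at a cost of $O(j\log^2(2+\kappa))$ evaluations. Finally, $jK=O(M')$. $\blacksquare$

For (b) we construct an operator whose singular values have a bounded sum, but which is nearly as hard as a general Lipschitz monotone operator. It comes from the solution map of a variational inequality on a simplex.

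**Proposition 3.** *Let $H$ be infinite-dimensional, $\Lambda>0$, $n=N+1$ and $\ell=2\log3n$. For every deterministic method making $N$ evaluations, there is a Lipschitz monotone $T$ with the following properties. It has a zero within $R$ of $x^0$, its range lies in an $n$-dimensional subspace, and it has profile $(\Lambda/j)$ on $H$. The output $x$ of the method satisfies*

$$|T(x)|\ge\frac{\Lambda R}{8\ell^4n}. \tag{16}$$

*Proof.* Let $\eta=e^{-\ell}=1/(9n^2)$, and note that $\ell>2$. On the simplex

$$\Sigma=\Big\{y\in\mathbb R^n: y_i\ge\eta,\ \sum y_i\le1-\eta\Big\}$$

put $\tau_i=1-y_1-\dots-y_{i-1}$ and $q_i=y_i/\tau_i$. Then $1=\tau_1>\dots>\tau_{n+1}\ge\eta$, and

$$q_i\le\log(\tau_i/\tau_{i+1}),\qquad\sum q_i\le\ell. \tag{17}$$

Let $g(\tau)=\tau\log(\tau/\eta)$. On $[\eta,1]$ we have $0\le g\le\ell$ and $g'=1+\log(\tau/\eta)\ge1$. Define

$$F_i(y)=\tau_{i+1}\log y_i-\ell^2g(\tau_{i+1})-(2-i/n)\ell,\qquad i=1,\dots,n.$$

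Thus $-2\ell^3\le F_i<0$ on $\Sigma$.

We claim that for all $y\in\Sigma$ and $d\in\mathbb R^n$,

$$d\cdot DF(y)d\ge\sum_i\frac{d_i^2}{2q_i}. \tag{18}$$

Let $u_i=-(d_1+\dots+d_{i-1})$ be the variation of $\tau_i$. Then $u_1=0$ and $d_i=u_i-u_{i+1}$. The left side of (18) is

$$\sum_i\Big(\frac1{q_i}-1\Big)d_i^2+\sum_i(\log y_i)u_{i+1}d_i-\ell^2\sum_ig'(\tau_{i+1})u_{i+1}d_i .$$

Since $-\ell\le\log y_i\le0$ and $u_{i+1}=u_i-d_i$,

$$(\log y_i)u_{i+1}d_i\ge-\ell|u_i||d_i|\ge-\frac{d_i^2}{2q_i}-\frac{\ell^2}2q_iu_i^2 .$$

Also $-2u_{i+1}d_i=d_i^2+u_{i+1}^2-u_i^2$. Summation by parts and (17) give

$$\begin{aligned}
-2\sum_ig'(\tau_{i+1})u_{i+1}d_i&=\sum_ig'(\tau_{i+1})d_i^2+\sum_iu_i^2\log\frac{\tau_i}{\tau_{i+1}}+g'(\tau_{n+1})u_{n+1}^2\\
&\ge\sum_i(d_i^2+q_iu_i^2).
\end{aligned}$$

Combining these estimates and using $\ell^2/2\ge1$ proves (18).

Hence $F$ is strongly monotone on $\Sigma$. For each $\xi\in\mathbb R^n$, the variational inequality

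$$\xi-F(y)\in N_\Sigma(y),$$

where $N_\Sigma$ is the normal cone, has a unique solution $y(\xi)$. Moreover

$$(\xi-\xi')\cdot(y(\xi)-y(\xi'))\ge\big(F(y(\xi))-F(y(\xi'))\big)\cdot(y(\xi)-y(\xi')), \tag{19}$$

so $y(\cdot)$ is monotone and Lipschitz.

Translate so that $x^0=0$. For orthonormal $v_1,\dots,v_n$, set

$$T(x)=\gamma\sum_i(y_i(\xi)-\eta)v_i,\qquad\xi_i=\frac{v_i\cdot x}\delta,\qquad\delta=\frac R{2\ell^3\sqrt n},\qquad\gamma=\frac{\Lambda\delta}{2\ell}.$$

This operator is monotone. It vanishes at $\delta\sum_iF_i(\eta,\dots,\eta)v_i$, a point of norm at most $R$.

To verify the profile, fix a finite-dimensional affine subspace $x+W$. Let $S:W\to\mathbb R^n$ be the derivative of $\xi$ along $W$. Let $D$ be the derivative of $y(\xi)$ along $W$, which exists almost everywhere, and let $E=\operatorname{diag}(\sqrt{q_i})$. By (18) and (19),

$$Sh\cdot Dh\ge\tfrac12|E^{-1}Dh|^2,\qquad\text{and so}\qquad|E^{-1}Dh|\le2|ESh|\quad(h\in W).$$

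The compression of $T$ has derivative $\gamma\delta(ES)^{\mathsf T}(E^{-1}D)$. In terms of Frobenius norms, the sum of its singular values is at most

$$\gamma\delta\,\|ES\|_F\,\|E^{-1}D\|_F\le2\gamma\delta\|ES\|_F^2\le\frac{2\gamma}\delta\sum_iq_i\le\Lambda .$$

The $j$-th singular value is therefore at most $\Lambda/j$.

Now suppose $\xi_t=\dots=\xi_n=0$, with $t\le n$. The Kuhn–Tucker conditions for $y=y(\xi)$ read

$$\xi_i-F_i(y)=\pi-\zeta_i,\qquad\pi,\zeta_i\ge0,\qquad\pi(\tau_{n+1}-\eta)=0,\qquad\zeta_i(y_i-\eta)=0 .$$

Since $\xi_n=0$ and $F_n<0$, we have $\pi>0$ and $\tau_{n+1}=\eta$. Thus $\sum(y_i-\eta)=1-(n+1)\eta\ge1/2$, and

$$|T(x)|\ge\frac\gamma{2\sqrt n}=\frac{\Lambda R}{8\ell^4n}. \tag{20}$$

Furthermore, $y_i=\eta$ for all $i>t$. If not, take the largest $i>t$ with $y_i>\eta$. Then $\zeta_i=0$, so $F_i=-\pi\le F_{i-1}$. On the other hand $\tau_{i+1}\le n\eta$, and $g$ is increasing. Hence

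$$F_i-F_{i-1}\ge\tau_{i+1}\log y_i+\ell/n\ge-n\eta\ell+\ell/n>0,$$

a contradiction. So $T(x)$ is determined by $v_1,\dots,v_t$.

Choose the vectors $v_t$ in response to the method, as in Proposition 2. All evaluations can be answered consistently, and (20) holds at the output. $\blacksquare$

*Proof of Theorem 3(b).* We may assume $n=N+1<M'$. Then (4) gives $jL_jR/\varepsilon\ge M'$ for $j\le n$. The operator in Proposition 3 with $\Lambda=\varepsilon M'/R$ is therefore admissible. By (16), $n\ge M'/(8\ell^4)$, and $\ell\le2\log3M'$. $\blacksquare$

We return to the subproblem (1). Let $A$ be monotone and $\alpha_0$-Lipschitz, with modulus of strong monotonicity $\sigma_0\ge0$. Let $f_1,\dots,f_m$ be convex with $\alpha_1$-Lipschitz gradients. Let $c>0$ and $\mu\ge0$, and assume

$$\sigma=\sigma_0+\mu^2/c>0 .$$

Then (1) has a unique solution $\bar x$.

The multipliers in (1) can be large far from $\bar x$, so we cap them. Suppose we know a number

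$$B>\sum_i\max\{0,\hat y_i+cf_i(\bar x)\}.$$

Let $y(x)$ be the projection of the vector $(\hat y_i+cf_i(x))_i$ onto $Y=\{y\ge0:\sum y_i\le B\}$, and put

$$T(x)=A(x)+\sum_iy_i(x)\nabla f_i(x)+\frac{\mu^2}c(x-\hat x). \tag{21}$$

Near $\bar x$ this is exactly the left side of (1).

**Theorem 4.** *Under these assumptions, let $L=\alpha_0+B\alpha_1+\mu^2/c$ and $R\ge|\hat x-\bar x|$. Let $G$ bound the operator norm of the Jacobian of $(f_1,\dots,f_m)$ on the ball of radius $30R$ about $\bar x$. For $0<\theta<1$, a point within $\theta R$ of $\bar x$ can be found with*

$$O\Big((m+1)\,\frac L\sigma\,\log^2\Big(2+\frac{L+cG^2}\sigma\Big)\log\frac2\theta\Big)$$

*evaluations of the operator (21), without separate access to the constraints. If $A=\nabla f_0$, the factor $L/\sigma$ can be replaced by $(L/\sigma)^{1/2}$.*

*Proof.* The sum in (21) is the gradient of the convex function

$$x\mapsto\max_{y\in Y}\Big\{\sum_iy_if_i(x)-\frac1{2c}|y-\hat y|^2\Big\}.$$

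So $T$ is strongly monotone with modulus $\sigma$, and it is a gradient if $A$ is. It is Lipschitz on bounded sets.

Differentiate a compression of $T$ by the product rule, which is valid almost everywhere. The terms in which $y(x)$ is held fixed have total norm at most $L$. The term coming from the variation of $y(x)$ has rank at most $m$, and its norm on the ball is at most $cG^2$. Thus $T$ has there the profile

$$L_1=\dots=L_m=L+cG^2,\qquad L_j=L\quad(j>m).$$

Theorem 3(a) with $\varepsilon=\sigma R/2$ yields a point within $R/2$ of $\bar x$. In the gradient case, so does Theorem 2(a) with $\varepsilon=\sigma R^2/8$. Bound $M'$ or $M$ by the term $j=m+1$, and repeat $\lceil\log_2(1/\theta)\rceil$ times, halving $R$ each time. $\blacksquare$

**Remark.** For affine constraints no cap is needed, since $\alpha_1=0$ and the proof works with $Y=\mathbb R^m_+$. The lower bounds in Theorems 2 and 3 concern all operators with a given profile, and we do not claim that operators of the special form (21) attain them. They show that the factor $m+1$ in Theorem 4 cannot in general be removed by an argument that uses only the singular values.
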